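# A Proximal Proof of Ekeland's Variational Principle

Claude

*Autonomous unpublished manuscript*

We prove Ekeland's principle for a lower semicontinuous function bounded below on a complete metric space, with the original constants and the strict inequality. The point is found from one inequality, which is first summed and then passed to the limit. No ordering, nested sets or diameter estimates are used. The ingredients are known; the aim is an arrangement that leaves less to verify than the usual proof.

## 1. The Main Result

Throughout, $(V,d)$ is a complete metric space and $F\colon V\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous (l.s.c.), bounded below, and finite somewhere. We fix $\epsilon>0$ and a point $u\in V$ with

$$F(u)\le \inf F+\epsilon. \tag{1.1}$$

The following is Theorem 1.1 of Ekeland [6].

**THEOREM 1.1.** *Under these assumptions, to each $\lambda>0$ there corresponds a point $v\in V$ with*

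$$F(v)\le F(u), \tag{1.2}$$

$$d(u,v)\le\lambda, \tag{1.3}$$

$$F(w)>F(v)-(\epsilon/\lambda)\,d(v,w)\qquad\text{for all } w\ne v. \tag{1.4}$$

The proof in [6] seeks a maximal element for the ordering of Bishop and Phelps [3]. We use instead the proximal iteration with summable errors, familiar from Rockafellar [11], with the distance as penalty. Attouch and Soubeyran [1, 2] connected iterations of this kind with Ekeland's principle, and the idea of the next lemma should be credited to them.

**LEMMA 1.2.** *Let $X\subset V$ be a nonempty closed set on which $F$ is finite, and let $\beta>0$. Then some $v\in X$ satisfies*

$$F(v)\le F(w)+\beta\, d(v,w)\qquad\text{for all } w\in X. \tag{1.5}$$

*Proof.* Start from any $x_0\in X$. The function $F+\beta d(x_n,\cdot)$ is bounded below, so we can choose $x_{n+1}\in X$ minimizing it over $X$ to within $2^{-n}$:

$$F(x_{n+1})+\beta\, d(x_n,x_{n+1})\le F(w)+\beta\, d(x_n,w)+2^{-n}\qquad\text{for all } w\in X. \tag{1.6}$$

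Put $w=x_n$ and sum over $n$. The values of $F$ telescope, leaving

$$\beta\sum_{n\ge0} d(x_n,x_{n+1})\le F(x_0)-\inf F+2<\infty .$$

So $(x_n)$ is a Cauchy sequence, and it has a limit $v\in X$. Now fix $w$ and let $n\to\infty$ in (1.6). Since $F$ is l.s.c., this gives (1.5). ∎

*Proof of Theorem 1.1.* Put $\alpha=\epsilon/\lambda$ and

$$X=\{x\in V\mid F(x)+\alpha\, d(u,x)\le F(u)\}. \tag{1.7}$$

This set contains $u$, it is closed because $F$ is l.s.c., and $F$ is finite on it. Let $v\in X$ be given by the lemma with $\beta=\alpha/2$. By (1.7) and (1.1),

$$0\le\alpha\, d(u,v)\le F(u)-F(v)\le\epsilon,$$

which gives (1.2) and (1.3).

Suppose $w\in V$ satisfies $F(w)+\alpha d(v,w)\le F(v)$. By the triangle inequality,

$$F(w)+\alpha\, d(u,w)\le F(v)+\alpha\, d(u,v)\le F(u),$$

so $w\in X$. Then (1.5) applies, and

$$\alpha\, d(v,w)\le F(v)-F(w)\le(\alpha/2)\,d(v,w).$$

Hence $w=v$, which proves (1.4). ∎

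The proof of the theorem is complete, and nothing below is needed for it.

## 2. The Iteration on the Whole Space

The set $X$ and the factor $1/2$ serve to obtain the exact bounds and the strict inequality together. Many applications need less, and then both can be dropped.

**PROPOSITION 2.1.** *Let $V$ and $F$ be as in Section 1. Let $\beta>0$, and let $\delta_n\ge0$ have finite sum $\delta$. Suppose that $F(x_0)<\infty$ and that, for all $n\ge 0$ and $w\in V$,*

$$F(x_{n+1})+\beta\, d(x_n,x_{n+1})\le F(w)+\beta\, d(x_n,w)+\delta_n. \tag{2.1}$$

*Then $(x_n)$ converges, and its limit $v$ satisfies*

$$F(v)+\beta\, d(x_0,v)\le F(x_0)+\delta, \tag{2.2}$$

$$F(v)\le F(w)+\beta\, d(v,w)\qquad\text{for all } w\in V. \tag{2.3}$$

*Proof.* Taking $w=x_n$ shows inductively that every $F(x_n)$ is finite and that

$$F(x_N)+\beta\sum_{n<N}d(x_n,x_{n+1})\le F(x_0)+\delta .$$

Since $F$ is bounded below, the series converges, and so does $(x_n)$. The sum is at least $d(x_0,x_N)$, so lower semicontinuity gives (2.2). Letting $n\to\infty$ in (2.1) gives (2.3). ∎

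**COROLLARY 2.2.** *Let $V$ and $F$ be as in Section 1. For each $\epsilon>0$ there is a point $v\in V$ with*

$$F(v)\le\inf F+\epsilon^2,\qquad F(w)\ge F(v)-\epsilon\, d(v,w)\quad\text{for all } w\in V. \tag{2.4}$$

*Proof.* Choose $x_0$ with $F(x_0)\le\inf F+\epsilon^2/2$, and take $\beta=\epsilon$ and $\delta_n=2^{-n-2}\epsilon^2$. A sequence satisfying (2.1) exists because each $\delta_n$ is positive. Apply the proposition. ∎

This form of the principle is enough for Corollary 2.3, Theorem 3.1, Proposition 5.1 and Theorem 7.1 of [6]. For instance, let $V$ be a Banach space and $F$ Gâteaux-differentiable wherever it is finite. Taking $w=v+th$ in (2.4) and letting $t\downarrow0$ gives $\langle F'(v),h\rangle\ge-\epsilon\|h\|$ for every $h$, that is, $\|F'(v)\|^*\le\epsilon$.

Two examples show that neither device can simply be omitted from the proof of Theorem 1.1. In both, $u=0$ and $\epsilon=\lambda=1$.

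(a) *The coefficient must be lowered.* Let $V=[0,1]$ and $F(x)=1-x$, so that $X=V$. With $\beta=1$, the constant sequence $x_n=0$ satisfies (1.6), but its limit fails (1.4).

(b) *Once it is lowered, the space must be restricted.* Let $V\subset\ell^2$ consist of $0$ and the points $(1+1/k)e_k$, $k\ge1$, where $(e_k)$ is the standard basis. Put $F(0)=1$ and $F=0$ elsewhere. Distinct points are more than $1$ apart, so $V$ is complete and $F$ is continuous. Only $v=0$ satisfies (1.3), and it fails (2.3) for every $\beta<1$.

## 3. Conclusion

The shortest earlier proof we know for a general complete metric space is the nested-set argument, given in [7] and attributed there to Crandall; see also [8, Sect. 3.2]. It sets

$$S(x)=\{y\mid F(y)+\alpha d(x,y)\le F(x)\}$$

and chooses $x_{n+1}$ nearly minimizing $F$ over $S(x_n)$. One then checks that the sets $S(x_n)$ are closed, that they are nested, that their diameters tend to zero, that they have a common point $v$, and that each of them contains $S(v)$.

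In Section 1 the admissible set never changes. The nesting, the diameter estimate and the intersection theorem disappear, and the limit need not lie in any set attached to the iterates. In their place stand one telescoping sum and a factor $1/2$. What remains of the ordering is the single inclusion $S(v)\subset S(u)$, checked after $v$ has been found. For Corollary 2.2 even this is unnecessary.

Hiriart-Urruty [9] needs only one exact minimization of a penalized function, but works in finite dimension. Domínguez Corella and Villegas-Acuña [5] also use one exact proximal step, assuming geodesic convexity and the existence of the proximal point. Inequality (1.6) replaces that exact step by approximate ones, which always exist. The "long orbit or empty value" principle, studied by Ivanov, Kamburova and Zlateva [10], also avoids orderings. It goes through a separate theorem on orbits of set-valued maps, whose stability hypothesis must then be verified.

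The closest earlier work is that of Attouch and Soubeyran [1], and we claim no novelty for Lemma 1.2 or Proposition 2.1. Restricting to the set (1.7) is a standard way to locate $v$ (see, for example, [4, Theorem 3.4]), and lowering a constant to gain strictness is also standard. We do not know of an earlier proof that combines these steps to obtain the full statement (1.2)–(1.4), although so short an argument may be folklore. The simplification we claim is the reduction in ingredients described above. In printed length, the proof is about equal to the most compressed nested-set proof, when the latter quotes Cantor's intersection theorem.
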